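# When Are Delayed Predictions Good Enough? A Short Proof of Tracking Bounds for Gaussian Process-Based Control, with Two Corrections for Event-Triggered Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller based on a Gaussian process (GP) model receives every prediction late, because predictions take time to compute. Dai, Lederer, Yang and Hirche (2023) stated two tracking error bounds for this situation, one for a fixed model and one for event-triggered learning. We treat both with one short deterministic lemma, assuming as they do a compact state domain and a sufficiently small computation time. For fixed training inputs, we obtain their bound with the same constants and a higher probability. For their event trigger, we obtain their bound, for a wider range of targets, on every run in which the GP error bounds hold at the queried states. It holds asymptotically for any initial error, and at all times for small initial errors. Without data deletion and for their range of targets, an enlarged, non-explicit confidence parameter gives such runs high probability. Two counterexamples show that the online theorem fails as printed. One concerns its initial condition. The other, which uses weakly decreasing kernels, concerns its confidence parameter.

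**Keywords:** Gaussian processes, computational delay, event-triggered learning, tracking error bounds, closed-loop data

## 1. Introduction

Feedback controllers often cancel an unknown nonlinearity with a learned model. Gaussian process (GP) regression suits this task because its predictions come with error bounds (Srinivas et al., 2012; Lederer et al., 2019), which a Lyapunov function turns into tracking guarantees (Khalil, 2002). The same bounds indicate when a new measurement is needed. This is the basis of event-triggered learning (Umlauft and Hirche, 2020; Jiao et al., 2022).

Dai et al. (2023) brought the computation time of the model into this analysis. Their Theorem 2 bounds the tracking error for a fixed model. Their Theorem 3 gives a delay-aware event trigger, and their Corollary 4 allows data to be deleted. Later work treats networked systems, with one sufficient condition covering several update strategies (Dai et al., 2026a), and multi-robot systems (Dai et al., 2026b). These two papers use different controllers and assume a bounded reproducing kernel norm instead of a GP prior, so they do not contain the earlier theorems.

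In this paper, we reduce the guarantees of Dai et al. (2023) to one observation. With a fixed or an updated model, the uncompensated nonlinearity $d$ and the tracking error $e$ satisfy $\xi\|d\|\le\max\{r,\|e\|\}$ for suitable constants $\xi$ and $r$. Neither the delay nor the model appears in this inequality, and it makes a truncated quadratic form nonincreasing. One Lyapunov calculation therefore covers offline learning, online learning and deletion. It needs no stability theorem for delayed or switched systems and no update formula for the GP variance. Probability enters each theorem through a single event.

The offline theorem follows at full strength. The online theorem cannot be proved as printed, and we prove a corrected version. Its all-time bound needs a smaller initial error, and its probability guarantee needs a larger confidence parameter. We justify each change by a counterexample.

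The controller, the trigger, the constants and the Lyapunov function are those of Dai et al. (2023). Their proofs are in a separate extended version that we could not consult. We therefore make no line-by-line comparison, and we claim no novelty for the individual estimates, which their constants already suggest. Bounding a perturbation by a multiple of the state norm is the standard device of event-triggered control (Tabuada, 2007). The use of the variance at the newest sample is due to Umlauft and Hirche (2020).

Section 2 fixes the setting. Section 3 presents the lemma and the offline bound, and Section 4 treats online learning. Section 5 gives the counterexamples, and Section 6 concludes. The guarantees are proved in Appendix A and the counterexamples are verified in Appendix B.

## 2. Problem Setting

The plant has state $x=[q_1^T,\dots,q_m^T]^T$, with $q_i\in\mathbb R^n$, and dynamics

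$$\dot q_1=q_2,\quad\dots,\quad \dot q_m=f(x)+u. \tag{1}$$

As in Dai et al. (2023), we consider runs whose state lies in a compact set $\mathbb X\subset\mathbb R^{mn}$.

**Assumption 1.** The unknown function $f$ is Lipschitz with constant $L_f$.

Norms are Euclidean or induced by the Euclidean norm. Lipschitz constants refer to the convex hull of $\mathbb X$.

The reference $x_d=[q_{d,1}^T,\dots,q_{d,m}^T]^T$ is continuously differentiable and takes values in $\mathbb X$. It satisfies $\dot q_{d,i}=q_{d,i+1}$ for $i<m$, and $\|\dot x_d\|\le F_d$. With $e=x-x_d$ and gains $\Lambda=[\Lambda_1\ \cdots\ \Lambda_m]$, the control law is

$$u(t)=\dot q_{d,m}(t)-\hat f(t)+\Lambda e(t). \tag{2}$$

The compensation $\hat f$ is learned from data.

**Assumption 2.** The $\iota$-th sample consists of an input $x^{(\iota)}\in\mathbb X$ and a target $y^{(\iota)}=f(x^{(\iota)})+w^{(\iota)}$. The noise vectors $w^{(\iota)}\sim\mathcal N(0,\operatorname{diag}(\sigma_{o,1}^2,\dots,\sigma_{o,n}^2))$, with $\sigma_{o,i}>0$, are independent of each other and of $f$. The inputs of the initial data set are fixed in advance.

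A target is obtained by subtracting the known control input from a noisy measurement of $\dot q_m$. Inputs collected online are states of the plant and may depend on $f$.

**Assumption 3.** Computations start at times $0=t_0<t_1<\cdots$, where $t_k\to\infty$ and $t_{k+1}-t_k\le\bar\Delta<1/(2L_f)$. Only $\hat f$ is delayed.

The $k$-th computation may update the model. It then evaluates the resulting model $\mu_k$ at $x(t_k)$, so that

$$\hat f(t)=\mu_k(x(t_k))\qquad\text{for } t\in(t_{k+1},t_{k+2}]. \tag{3}$$

Dai et al. (2023) leave $\hat f$ unspecified on $[0,t_1]$. We use $\mu_0(x(0))$ there, which amounts to preparing the first prediction before the start. The active prediction is thus never older than $h=2\bar\Delta$.

With $d(t)=f(x(t))-\hat f(t)$, the closed loop is

$$\dot e=Ae+Bd,\qquad A=\begin{bmatrix}0&I_{(m-1)n}\\ \Lambda_1&[\Lambda_2\ \cdots\ \Lambda_m]\end{bmatrix},\qquad B=\begin{bmatrix}0\\ I_n\end{bmatrix}. \tag{4}$$

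Throughout, $A$ is Hurwitz, $Q$ is symmetric positive definite, and $P$ is the positive definite solution of $A^TP+PA=-Q$. Given a prediction error bound $\bar\eta>0$, we set

$$\xi=2\|P\|\|Q^{-1}\|,\qquad \chi=\sqrt{\|P\|\|P^{-1}\|},\qquad F=\frac{C+\bar\eta}{1-hL_f}, \tag{5}$$

where $C=\|A\|\sup_{\mathbb X}\|x\|+\|\Lambda\|\sup_t\|x_d\|+\sup_t\|\dot q_{d,m}\|$. The task is to bound $\|e\|$ by a target $\bar e$.

## 3. Tracking Error Bounds with Delayed Predictions

Section 3.1 collects the two facts about GP regression that we use. Section 3.2 states the deterministic lemma and applies it to a fixed model.

### 3.1. Gaussian Process Regression

**Assumption 4.** The components $f_i$ are independent zero-mean GPs with continuous paths and continuous kernels $K_i$ satisfying $K_i(x,x)>0$.

Our guarantees do not need stationary or monotone kernels. A GP sample need not respect a prescribed Lipschitz constant. A statement "with probability at least $p$" therefore means that there is an event of probability at least $p$ on which every run satisfying the stated assumptions has the stated property.

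Each component is learned separately, and we omit its index for now. For $N$ fixed inputs, the posterior mean $\mu(x)$ is the best linear predictor of $f(x)$ from the targets, and the posterior variance is its mean squared error (Stein, 1999):

$$\sigma^2(x)=\min_{a\in\mathbb R^N}\mathbb E\Big(f(x)-\sum_{\iota=1}^N a_\iota y^{(\iota)}\Big)^2. \tag{6}$$

Hence adding data never increases $\sigma$. Predicting $f(x^{(\iota)})$ by $y^{(\iota)}$ gives $\sigma(x^{(\iota)})\le\sigma_o$. Since $\sigma$ is a deterministic function of the inputs, both facts hold however the inputs were selected.

For constants $\beta>0$ and $\gamma_i\ge0$, the error bound of a model is the vector $\eta(x)$ with entries

$$\eta_i(x)=\sqrt\beta\,\sigma_i(x)+\gamma_i. \tag{7}$$

The next lemma supplies such constants. It is known, and we include its proof for completeness.

**Lemma 1** (Lederer et al., 2019). *Let Assumptions 1, 2 and 4 hold, and consider the model trained on the initial data. Let $L_{\mu,i}$ and $L_{\sigma,i}$ be Lipschitz constants of its $i$-th mean and standard deviation. Let $\ell_j$ be the side lengths of the bounding box of $\mathbb X$. For $\delta\in(0,1)$ and $\tau>0$, use in (7) the constants*

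$$\beta_\delta=2\log\frac M\delta,\qquad \gamma_{\delta,i}=\big(\sqrt{\beta_\delta}L_{\sigma,i}+L_f+L_{\mu,i}\big)\tau,\qquad M=\prod_{j=1}^{mn}\Big(\frac{\sqrt{mn}\,\ell_j}{2\tau}+1\Big). \tag{8}$$

*Then $\|f(x)-\mu(x)\|\le\|\eta(x)\|$ for all $x\in\mathbb X$ with probability at least $(1-\delta)^n$.*

### 3.2. Performance Guarantees from One Inequality

The following lemma contains the entire control argument. It involves the models only through the errors $\varepsilon_k=\|f(x(t_k))-\mu_k(x(t_k))\|$, so the models need not be GPs.

**Lemma 2.** *Consider the system (1)–(3) under Assumptions 1 and 3. Let $\bar e>0$ and $r=\bar e/\chi$. Suppose that, for all $k$,*

$$\varepsilon_k\le\bar\eta\qquad\text{and}\qquad \xi(\varepsilon_k+hL_fF)\le\max\big\{r,\ \|e(t_k)\|-h(F+F_d)\big\}. \tag{9}$$

*Then*

$$\|e(t)\|\le\max\{\bar e,\ \chi\|e(0)\|\}\quad\text{for all }t\ge0,\qquad\text{and}\qquad \limsup_{t\to\infty}\|e(t)\|\le\bar e. \tag{10}$$

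The two margins in (9) account for the age of a prediction. Within time $h$, the value of $f$ changes by at most $hL_fF$, and the tracking error changes by at most $h(F+F_d)$. Thus (9) gives $\xi\|d\|\le\max\{r,\|e\|\}$ at all times. For a fixed model, the first entry of the maximum is enough.

**Theorem 3.** *Consider the system (1)–(3) under Assumptions 1–4, using the model and constants of Lemma 1 without updates. Let $\bar\eta=\sup_{\mathbb X}\|\eta\|$ and*

$$\bar e=\chi\xi\,(2L_fF\bar\Delta+\bar\eta).$$

*Then (10) holds with probability at least $(1-\delta)^n$. In particular, with this probability, $e(0)=0$ implies $\|e(t)\|\le\bar e$ for all $t\ge0$.*

The last sentence is Theorem 2 of Dai et al. (2023), with the probability improved from $2(1-\delta)^n-1$ to $(1-\delta)^n$.

## 4. Event-Triggered Online Learning with Delays

We now apply the same lemma to changing models. Section 4.1 treats the event trigger, Section 4.2 allows deletion, and Section 4.3 compares the online and offline bounds.

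### 4.1. Event-Triggered Model Updates

We fix constants $\beta$ and $\gamma_i$ common to all models. We let $\bar\eta$ bound $\|\eta\|$ on $\mathbb X$ for all models in use. Without deletion, (6) shows that the supremum for the initial model suffices. We write $\underline\eta$ for the norm of the vector with entries $\sqrt\beta\,\sigma_{o,i}+\gamma_i$.

The trigger of Dai et al. (2023) adds a sample at $x(t_k)$ whenever the current model satisfies

$$\|\eta(x(t_k))\|\ge\upsilon_k:=\xi^{-1}\max\{\|e(t_k)\|,\chi^{-1}\bar e\}-2\big(\xi^{-1}(F+F_d)+L_fF\big)\bar\Delta. \tag{11}$$

Their Theorem 3 uses the constants (8) and a target

$$\bar e\ge2\chi(F+F_d+\xi L_fF)\bar\Delta+\chi\xi\underline\eta. \tag{12}$$

It asserts that, if $\|e(0)\|\le\bar e$, the tracking error is bounded by $\bar e$ with probability at least $2(1-\delta)^n-1$.

Lemma 1 concerns one model with fixed inputs, so it does not cover the models generated by (11). We therefore separate the control statement from the statistical one. Let $\eta^{(k)}$ be the error bound of $\mu_k$. We call a run *calibrated* if

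$$\varepsilon_k\le\|\eta^{(k)}(x(t_k))\|\qquad\text{for all }k.$$

**Theorem 4.** *Consider the system (1)–(3) under Assumptions 1–4, with the trigger (11) and without data deletion.*

*(a) For any $\beta>0$ and $\gamma_i\ge0$, every calibrated run satisfies (10), provided that*

$$\bar e\ge\chi\xi\,(2L_fF\bar\Delta+\underline\eta). \tag{13}$$

*(b) For each $\delta\in(0,1)$ there is a finite $\beta_\delta^*$, depending only on $\delta$, $\mathbb X$, the kernels, the noise levels and the initial inputs, with the following property. If $\beta\ge\beta_\delta^*$ and (12) holds, then the run is calibrated and satisfies (10) with probability at least $(1-\delta)^n$.*

Part (a) applies in particular to the original constants (8). It admits more targets than (12), since the term $2\chi(F+F_d)\bar\Delta$ is not needed.

Theorem 4 is weaker than the printed statement in two respects. First, the bound $\bar e$ holds at all times when $\|e(0)\|\le\bar e/\chi$, but is guaranteed only asymptotically for larger initial errors. Second, the probability guarantee uses $\beta_\delta^*$ in place of $\beta_\delta$. This constant is defined as a quantile and may be large. Section 5 shows that neither the printed initial condition nor the printed constant can be retained in general.

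### 4.2. Guarantees with Data Deletion

The proof of part (a) uses only one property of an updated data set: it contains the newest sample.

**Corollary 5.** *Theorem 4(a) remains valid if arbitrary samples are deleted before each new sample is added, with $\bar\eta$ bounding $\|\eta\|$ for all resulting models.*

By (6), the supremum of $\|\eta\|$ for the prior is always such a bound. This gives the counterpart of Corollary 4 of Dai et al. (2023) for calibrated runs. We do not claim a probability of calibration under deletion, which can cause infinitely many updates.

### 4.3. Comparison of the Offline and Online Bounds

The bound in Theorem 3 and the smallest target in (13) have the same form. Consider calibrated runs with common constants $\beta$ and $\gamma_i$, and index the offline and online quantities by 1 and 2. The online bound is smaller exactly when

$$\bar\eta_1-\underline\eta>2L_f(F_2\bar\Delta_2-F_1\bar\Delta_1).$$

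This is the accuracy-delay trade-off of Dai et al. (2023), without the additional cost $2\chi(F+F_d)\bar\Delta$ that (12) assigns to online learning.

## 5. Counterexamples

The two examples below explain the restrictions in Theorem 4. They are not used in its proof.

### 5.1. Influence of the Initial Error

Even a stable linear system can leave a Euclidean ball before it converges. This happens for the gains in the simulations of Dai et al. (2023).

**Proposition 6.** *Let $m=2$, $n=1$, $\Lambda_1=\Lambda_2=-2$ and $Q=I$. Under Assumptions 1–4, use the trigger (11) with the constants (8) and a target satisfying (12). If $e(0)=\bar e\,[-4,1]^T/\sqrt{17}$, then, with probability at least $1-\delta$, we have $\|e(t)\|>\bar e$ for all sufficiently small $t>0$.*

Here $\|e(0)\|=\bar e$. For $\delta<1/3$, this contradicts the printed theorem if it is read as an all-time bound.

### 5.2. Influence of Closed-Loop Data

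Adaptive sampling is known to require wider confidence bounds than a fixed design (Lattimore and Szepesvári, 2020, Chapter 20). In the present loop, the sampling locations also depend on $f$ directly, through the dynamics. A large value of $f$ can push the state across the trigger boundary. The new sample is then atypical, and it biases later predictions.

**Proposition 7.** *For any $\delta,p\in(0,1)$ there is an instance with $m=1$, $n=2$, $e(0)=0$ and no deletion, using the trigger (11), the constants (8) and a target satisfying (12), with the following property. On an event of probability at least $p$, the state stays in $\mathbb X$, all prescribed Lipschitz constants are valid, and*

$$\limsup_{t\to\infty}\|e(t)\|>\bar e.$$

*Each kernel is smooth and stationary, depends on one coordinate, and is nonincreasing in the distance along that coordinate.*

Dai et al. (2023) require monotonically decreasing kernels. If this is understood in the weak sense, their probability claim fails even for an asymptotic bound and zero initial error. The example does not decide whether $\beta_\delta$ suffices for a narrower class, such as isotropic squared exponential kernels.

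## 6. Conclusions

One deterministic lemma yields the delay-aware tracking bounds for fixed models and for calibrated runs of event-triggered learning, with or without deletion. It recovers the offline theorem of Dai et al. (2023) with a higher probability. Their online theorem holds after its initial condition is tightened and its confidence parameter is enlarged. We leave open how to obtain a useful explicit value of this parameter under a GP prior.

## Appendix A. Proofs of the Guarantees

**Proof of Lemma 1.** Divide the bounding box into at most $M$ boxes with sides at most $2\tau/\sqrt{mn}$, and project their centres onto the convex hull of $\mathbb X$. Every $x\in\mathbb X$ is within distance $\tau$ of one of the resulting points $z$.

Fix a component and omit its index. Since $f(z)-\mu(z)\sim\mathcal N(0,\sigma^2(z))$, its modulus exceeds $\sqrt{\beta_\delta}\,\sigma(z)$ with probability at most $\exp(-\beta_\delta/2)=\delta/M$. With probability at least $1-\delta$, this happens at no $z$. In that case

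$$|f(x)-\mu(x)|\le\sqrt{\beta_\delta}\,\sigma(z)+(L_f+L_\mu)\tau\le\sqrt{\beta_\delta}\,\sigma(x)+\gamma_\delta.$$

The events for the $n$ components are independent. ∎

**Proof of Lemma 2.** Derivatives are taken away from the times $t_k$. Fix $T$, and let $S<\infty$ be the supremum of $\|\dot x\|$ on $[0,T]$. If prediction $k$ is active at time $t\le T$, then $0\le t-t_k\le h$, so

$$\|d(t)\|\le\varepsilon_k+hL_fS.$$

Since $\dot x=Ax+B(\dot q_{d,m}-\Lambda x_d+d)$, we get $S\le C+\bar\eta+hL_fS$, that is, $S\le F$. As $T$ was arbitrary, $\|\dot e\|\le F+F_d$ at all times. Now (9) gives

$$\xi\|d(t)\|\le\max\big\{r,\ \|e(t)\|-\big(h-(t-t_k)\big)(F+F_d)\big\}\le\max\{r,\|e(t)\|\}. \tag{14}$$

For $V=e^TPe$, equation (4) gives

$$\dot V=-e^TQe+2e^TPBd\le-\frac{\|e\|}{\|Q^{-1}\|}\big(\|e\|-\xi\|d\|\big). \tag{15}$$

If $V>\|P\|r^2$, then $\|e\|>r$, and so $\dot V\le0$ by (14). Hence $W=\max\{V,\|P\|r^2\}$ is nonincreasing, and

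$$\|e(t)\|^2\le\|P^{-1}\|\,W(0)\le\chi^2\max\{r,\|e(0)\|\}^2.$$

This is the all-time bound.

For the asymptotic bound, suppose that $W$ decreases to $\|P\|(r+c)^2$ with $c>0$. Then $\|e\|\ge r+c$ and $\dot V\le0$ throughout. On the first half of every interval $[t_j,t_{j+1}]$, the active prediction has age at most $3\bar\Delta/2$. There, (14) gives $\|e\|-\xi\|d\|\ge\min\{c,\bar\Delta(F+F_d)/2\}>0$. These halves have infinite total length, so (15) forces $V\to-\infty$, which is impossible. Thus $W\to\|P\|r^2$ and $\limsup\|e\|\le\chi r=\bar e$. ∎

**Proof of Theorem 3.** On the event of Lemma 1, we have $\varepsilon_k\le\bar\eta$ for every $k$. Since $\xi(\bar\eta+hL_fF)=r$, Lemma 2 applies. ∎

**Proof of Theorem 4(a) and Corollary 5.** The model $\mu_k$ either has an error bound below $\upsilon_k$ at $x(t_k)$, or has $x(t_k)$ among its inputs. Calibration and (6) therefore give $\varepsilon_k\le\max\{\upsilon_k,\underline\eta\}$, as well as $\varepsilon_k\le\bar\eta$. By (11) and (13),

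$$\xi(\upsilon_k+hL_fF)=\max\{r,\|e(t_k)\|\}-h(F+F_d),\qquad \xi(\underline\eta+hL_fF)\le r.$$

Hence (9) holds, and Lemma 2 applies. ∎

**Proof of Theorem 4(b).** Partition $\mathbb X$ into finitely many cells, say $J$, such that $\mathbb E(f_i(x)-f_i(x'))^2<\sigma_{o,i}^2/2$ for all $i$ and all $x,x'$ in the same cell. This is possible because the kernels are uniformly continuous. If a cell contains two samples, using their average in (6) gives $\sigma_i<\sigma_{o,i}$ on that cell for all $i$. Thus $\|\eta\|<\underline\eta$ there, while (12) gives $\upsilon_k\ge\underline\eta$. Consequently, there are at most $2J$ updates.

For a list $X$ of at most $2J$ further inputs, consider the model obtained by appending these inputs to the initial data, with the next noise vectors in order. Let $\mu_{i,X}$ and $\sigma_{i,X}$ be its $i$-th mean and standard deviation. By (6), $\sigma_{i,X}>0$. Define

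$$Z_i=\max_{0\le j\le2J}\ \max_{(X,x)\in\mathbb X^j\times\mathbb X}\frac{|f_i(x)-\mu_{i,X}(x)|}{\sigma_{i,X}(x)}.$$

The ratios are continuous on compact sets, so $Z_i$ is a finite random variable. Choose $\beta_\delta^*>0$ such that $\mathbb P(Z_i^2\le\beta_\delta^*)\ge1-\delta$ for every $i$. The $Z_i$ are independent, so these events hold together with probability at least $(1-\delta)^n$. On their intersection, the run is calibrated whichever inputs it selects. Since (12) implies (13), part (a) applies. ∎

## Appendix B. Verification of the Counterexamples

**Proof of Proposition 6.** Here $P=\begin{bmatrix}5/4&1/4\\1/4&3/8\end{bmatrix}$, so $\xi\ge5/2$. The inputs of $\mu_0$ are deterministic. A single Gaussian tail bound therefore gives, with probability at least $1-\delta$,

$$|d(0)|\le\eta^{(0)}(x(0))\le\max\{\upsilon_0,\underline\eta\}\le\bar e/\xi\le2\bar e/5.$$

On this event, at $t=0$,

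$$\frac12\frac{\mathrm d}{\mathrm dt}\|e\|^2=-e_1e_2-2e_2^2+e_2d\ge\Big(\frac2{17}-\frac2{5\sqrt{17}}\Big)\bar e^2>0.$$

The hypotheses can be met, for example with a constant kernel, $x_d=0$, $\bar e=1$, a large box $\mathbb X$, and small $\tau$, $\sigma_o$ and $\bar\Delta$. ∎

**Proof of Proposition 7.** Let $R\to\infty$ and put $b=\sqrt{2\log R}$. Asymptotic estimates refer to this limit and are uniform in time.

*The instance.* Take $A=-I$ and $Q=2I$, so that $\chi=\xi=1$. Start at the origin without data, and set

$$\mathbb X=[-b^2,b^2]\times[-1,R+1],\qquad x_d(t)=\big(0,\ R\sin^2(t/R^2)\big),\qquad F_d=1/R,$$

$$t_{k+1}-t_k=\bar\Delta=R^{-3},\qquad \sigma_{o,i}=1/R,\qquad L_f=L_{\mu,i}=L_{\sigma,i}=b^2,\qquad\tau=b^{-4}.$$

Let $\rho$ be a smooth correlation function that is nonincreasing in $|s|$ and vanishes for $|s|\ge1$. The normalized self-convolution of a symmetric unimodal bump is an example. Use the kernels

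$$K_1(x,x')=R+\rho(x_2-x_2'),\qquad K_2(x,x')=R^{-2}\exp\big(-(x_1-x_1')^2\big).$$

Thus $f_1(x)=\theta+g(x_2)$, where $\theta\sim\mathcal N(0,R)$ and $g$ is an independent GP with covariance $\rho$. We have $\beta_\delta=b^2+O(\log b)$, $\gamma_{\delta,i}=o(1)$ and $\underline\eta=o(1)$. Taking $\bar\eta$ from the prior gives $F=O(R)$. In this proof, subscripts of $\mu$ denote components.

With one sample at the origin,

$$\sigma_1^2(x)=R+1-\frac{(R+\rho(x_2))^2}{R+1+R^{-2}},\qquad \sigma_2^2(x)=R^{-2}\Big(1-\tfrac12\exp(-2x_1^2)\Big).$$

Let $\upsilon^*=\|\eta(0.9b,1)\|=(\sqrt2+o(1))b$ for this model. Then

$$\|\eta(x)\|<\upsilon^*\ \text{ if }|x_1|<0.9b,\qquad \|\eta(x)\|\ge\upsilon^*\ \text{ if }|x_1|\ge0.9b\text{ and }x_2\ge1. \tag{16}$$

Choose $\bar e=\upsilon^*+2(F+F_d+L_fF)\bar\Delta=(\sqrt2+o(1))b$. This target satisfies (12). Moreover, $\upsilon_k\ge\upsilon^*$, with equality when $\|e(t_k)\|\le\bar e$.

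*A likely event.* With probability tending to one, all of the following hold.

1. We have $|\theta|\le R^{2/3}$, and the first two noise vectors have norm at most $b/R$.
2. We have $|g|\le\sqrt b$ on $[-1,2]$, $|g|,|g'|\le b^{3/2}$ on $[-1,R+1]$, and $|f_2|,\|\nabla f_2\|\le b/R$ on $\mathbb X$.
3. In each of $[2,R/3]$ and $[2R/3,R-1]$, the function $g$ takes a value above $0.99b$ and a value below $-0.99b$.

Item 1 follows from Gaussian tails. For item 2, use the Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1). It implies that a continuous centered GP $G$ on a unit interval satisfies $\mathbb P(\sup|G|>s)\le c_1\exp(-c_2s^2)$ for some $c_1,c_2>0$. Apply this to the stationary processes $g$, $Rf_2$ and their derivatives, and sum over unit intervals. Item 3 holds because the values of $g$ at integers are independent standard Gaussians and $R\,\mathbb P(g(0)>0.99b)\to\infty$. We work on this event.

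*The loop with one or two samples.* Suppose that there are $N\in\{1,2\}$ samples, with second coordinates $z_1=0$ and, if present, $z_2\ge1$. Write $y_j$ for their targets in the first component and $\bar y$ for the average. The covariance matrix of these targets for fixed inputs is $R\mathbf 1\mathbf 1^T+(1+R^{-2})I$. Inverting it gives

$$\mu_1(x)=\bar y+\sum_{j=1}^N(y_j-\bar y)\rho(x_2-z_j)+o(1),$$

where the derivative of the remainder is also $o(1)$. Thus $\phi=f_1-\mu_1$ depends only on $x_2$ and satisfies $|\phi|,|\phi'|=O(b^{3/2})$. Furthermore,

$$\phi(x_2)=g(x_2)-\frac1N\sum_{j=1}^Ng(z_j)+o(1). \tag{17}$$

This holds everywhere if $N=1$, and at distance at least one from both $z_j$ if $N=2$.

For the second component, the inverse covariance matrix has norm at most $R^2$, so $|\mu_2|,\|\nabla\mu_2\|=O(b/R)$. By (6), $\sigma_i(x)$ is the $L^2$ distance from $f_i(x)$ to a fixed subspace, so it is $O(1)$-Lipschitz. All prescribed Lipschitz constants are therefore valid for large $R$.

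Since $\dot e_i=-e_i+d_i$, we obtain $|e_2|,|\dot x_2|=O(b/R)$ and $|x_1|,|\dot x_1|=O(b^{3/2})$ up to the first exit from $\mathbb X$. These bounds rule out such an exit while the models have the above form. While one model is active, $\zeta=x_1-\phi(x_2)$ satisfies $\dot\zeta=-\zeta+o(1)$. Hence

$$x_1=\phi(x_2)+o(1), \tag{18}$$

apart from an exponentially decaying transient after a model change. There is no initial transient, because $\zeta(0)=o(1)$.

*The run.* The prior error bound exceeds $\upsilon^*$, so the first sample is taken at the origin. By (17) and (18), we then have $x_1=g(x_2)+o(b)$. The state moves by $o(1)$ per computation. By item 3, there is thus a first $t_k$ with $|x_1(t_k)|\ge0.9b$, and $z_2=x_2(t_k)$ satisfies

$$z_2\le R/3+1,\qquad |g(z_2)|=(0.9+o(1))b.$$

Item 2 forces $z_2>2$, and $\|e(t_k)\|=0.9b+o(1)<\bar e$. By (16), the second sample is taken exactly at this time.

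Using the average of the two targets in (6) now gives $\sigma_1^2\le3/2+o(1)$ everywhere. Hence $\|\eta\|\le(\sqrt{3/2}+o(1))b<\upsilon^*$, and no third sample is ever taken.

In every period of the reference, $x_2$ passes a point of $[2R/3,R-1]$ at which $|g|>0.99b$ and $g$ has the opposite sign to $g(z_2)$. Equations (17) and (18) give

$$\limsup_{t\to\infty}\|e(t)\|\ge(0.99+0.45-o(1))\,b.$$

Since $1.44>\sqrt2$, this exceeds $\bar e$ for large $R$. ∎

## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

X. Dai, A. Lederer, Z. Yang, and S. Hirche. Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning. In *Learning for Dynamics and Control*, PMLR 211:445–457, 2023. arXiv:2305.08169. Extended version: mediatum.ub.tum.de/doc/1693032.

X. Dai, A. Lederer, Z. Yang, S. Zhang, L. Wan, Y. Tang, and S. Hirche. Event-triggered control and online learning for networked systems under computational delays. arXiv:2608.29576, 2026a.

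X. Dai, Z. Yang, W. Ren, and S. Hirche. Asynchronous cooperative online learning for multi-robot control under computational delays. arXiv:2608.29562, 2026b.

J. Jiao, A. Capone, and S. Hirche. Backstepping tracking control using Gaussian processes with event-triggered online learning. *IEEE Control Systems Letters*, 6, 2022.

H. K. Khalil. *Nonlinear Systems*. Prentice Hall, third edition, 2002.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Lederer, J. Umlauft, and S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1906.01376.

N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58(5), 2012.

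M. L. Stein. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.

P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control*, 52(9), 2007.

J. Umlauft and S. Hirche. Feedback linearization based on Gaussian processes with event-triggered online learning. *IEEE Transactions on Automatic Control*, 65(10), 2020. arXiv:1911.06565.
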